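# Sharp rates for geodesic image matching with a Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Vialard's matching functional, in which a piecewise Lipschitz template undergoes a deformation and a change of contrast, when the target lies outside the orbit of the template. For Gaussian and similar analytic kernels on the ball of $\mathbb R^n$, $n\ge2$, the limiting residual depends on the template only through its number of grey levels. Within geodesic distance $D$, the squared residual reaches this limit up to $D^{-(n+2)/(n-1)+o(1)}$. The exponent is optimal for every nonconstant template. The proof rests on a drawing lemma: any picture made of $N$ cells can be drawn at distance $N^{1/(n+2)}$, up to logarithms.

## 1. Introduction

In [13], Vialard extends large deformation matching [2] to discontinuous images and lets a second group of diffeomorphisms change their contrast. A template $I_0$ is matched to a target $I_1$ by minimizing

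$$E_\sigma(\eta,\phi)=\operatorname{cost}(\eta)^2+\operatorname{cost}(\phi)^2+\frac1{\sigma^2}\|\eta\circ I_0\circ\phi^{-1}-I_1\|_{L^2}^2, \tag{1}$$

where the cost is the geodesic distance to the identity. He proves that minimizers exist and describes their momentum. The description was extended to $BV$ images in [14].

These results concern a fixed $\sigma$. Two images are rarely in the same orbit. With a Gaussian kernel the deformations are analytic, so they can neither create a corner nor change the number of regions. We therefore ask *how close the template can come to an arbitrary target, and at what geodesic distance*. The relevant quantity is

$$\mathcal R(D)=\inf\big\{\|\eta\circ I_0\circ\psi-I_1\|_{L^2}^2 : \operatorname{cost}(\eta)^2+\operatorname{cost}(\psi)^2\le D^2\big\}.$$

We show that $\mathcal R(D)$ tends to the error $q$ made by quantizing the target with as many grey levels as the template has. In dimension $n\ge2$,

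$$\mathcal R(D)-q\le D^{-\frac{n+2}{n-1}+o(1)}\quad(D\to\infty),\qquad \min E_\sigma-\frac q{\sigma^2}\le\sigma^{-\frac{4(n-1)}{3n}+o(1)}\quad(\sigma\to0).$$

For every nonconstant template, both bounds are attained by the indicator function of some Lipschitz domain. In the plane the rates are $D^{-4}$ and $\sigma^{-2/3}$.

Linear theory does not suggest a power law: a function approximated at a polynomial rate by the balls of a Gaussian reproducing kernel space must be $C^\infty$ [12]. It is known that diffeomorphisms, and flows of suitable families of fields, approximate arbitrary maps in $L^p$ [4, 8]. Ruiz-Balet and Zuazua [11] bound from above the control cost of approximating a simple function by ReLU flows. Cheng, Li, Lin and Shen [6] identify the minimal approximation time with a sub-Finsler distance and compute it for ReLU fields in dimension one. We know of no earlier sharp rate for flows of an analytic kernel.

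The closest idea is bit extraction, due to Bartlett, Maiorov and Meir [1], which Yarotsky [15] used to obtain optimal rates for deep ReLU networks. There one counts parameters, and the network has spare coordinates and noninvertible layers. Here one pays for geodesic length, and everything must be done by analytic diffeomorphisms of the image domain itself. We also borrow Moore's use of the baker's map for computation [10], and the amplification of a small diffeomorphism by conjugation, familiar from the study of distortion [5]. The lower bound uses the entropy of analytic functions [7].

Section 2 fixes the setting. Section 3 states the drawing lemma, and Section 4 derives the rates and proves their optimality. The lemma itself is proved in Section 6, with an auxiliary result from the appendix.

## 2. Framework and notations

### 2.1. The images

Let $M$ be the open unit ball of $\mathbb R^n$, $n\ge2$, and let $\mu$ be Lebesgue measure. As in [13], $f\in\operatorname{Im}(M)$ means that $M$ is partitioned into finitely many Lipschitz domains on each of which $f$ is Lipschitz. We may take these pieces connected. The union $\Sigma_f$ of their boundaries contains $\partial M$, and it is covered by $O(\ell^{1-n})$ balls of radius $\ell$ for every $\ell\le1$.

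Let $k\in\mathbb N\cup\{\infty\}$ be the number of values of $I_0$ on $M\setminus\Sigma_{I_0}$. It is finite exactly when $I_0$ is piecewise constant. Put $q=0$ if $k=\infty$, and otherwise

$$q=\min_{c_1,\dots,c_k}\int_M\min_j|I_1-c_j|^2\,d\mu. \tag{2}$$

This is the least squares quantization error of [9]. A transformed template has $k$ grey levels, so $\mathcal R(D)\ge q$.

### 2.2. The deformations

Let $V$ be a Hilbert space of vector fields on $\overline M$ vanishing on $\partial M$. We make two assumptions.

**(A1)** For some $r_0>0$, every $v\in V$ extends holomorphically to $\{z\in\mathbb C^n:\operatorname{dist}(z,M)<3r_0\}$, and $|v|\le C\|v\|_V$ there.

**(A2)** There is a function $\varrho$, analytic near $[0,1]$ and positive on $[0,1)$, with $\varrho(0)=1$ and a simple zero at $1$, such that $\rho(x)=\varrho(|x|^2)$ satisfies
$$\|\rho\,p\|_V\le\nu^{C\nu}\sup_M|p|$$
for every $\nu\ge2$ and every polynomial vector field $p$ of degree at most $\nu$.

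**Example.** The space with kernel $e^{-|x-x'|^2/2\tau^2}\mathrm{Id}$ has the orthonormal basis $e^{-|x|^2/2\tau^2}x^\alpha e_i/(\tau^{|\alpha|}\sqrt{\alpha!})$. Let $V$ be its subspace of fields vanishing on $\partial M$. The Cauchy–Schwarz inequality gives (A1). The coefficients of $p$ are at most $C^\nu\sup_M|p|$, which gives (A2) with $\varrho(s)=(1-s)e^{-s/2\tau^2}$. The same argument applies to the Gaussian kernel multiplied by $(1-|x|^2)(1-|x'|^2)$.

For the contrast, let $S$ be any Hilbert space continuously embedded in $C_b^1(\mathbb R)$ whose kernel is strictly positive definite. The weights of [13] are absorbed in the norms.

Let $G_V$ and $G_S$ be the groups of flows. The cost of an element is the infimum of $\int\|v_t\|\,dt$ over the fields generating it. It is subadditive and invariant under inversion. Gronwall's inequality gives

$$\|\psi^{\pm1}\|_{C^2(\overline M)}\le Ce^{C\operatorname{cost}(\psi)},\qquad \operatorname{Lip}(\eta)\le e^{C\operatorname{cost}(\eta)},\qquad \|\eta-\mathrm{Id}\|_\infty\le C\operatorname{cost}(\eta). \tag{3}$$

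The group $G_S$ sends any finite increasing sequence to any other of the same length. Indeed, one can move the points linearly and interpolate their velocities with the kernel.

## 3. Drawing lemma

A dyadic cube is a cube obtained from $[-1,1]^n$ by repeated subdivision into $2^n$ equal parts.

**Lemma 1.** *Let $Z\subset M$ be compact. There is a constant $C$ with the following property. Let $N\ge3$, let $\mathcal P$ be a partition of $[-1,1]^n$ into at most $N$ dyadic cubes of side at least $N^{-2}$, and choose any points $z_Q\in Z$ for $Q\in\mathcal P$. Then there is $\psi\in G_V$ with*
$$\operatorname{cost}(\psi)\le CN^{\frac1{n+2}}(\log N)^C$$
*such that, outside a subset of $M$ of measure at most $C/N$,*
$$|\psi(x)-z_Q|\le C/N\qquad\text{for }x\in Q\cap M,\ Q\in\mathcal P.$$

The exponent has the following meaning. A path of length $D$ consists of $D$ unit steps, and it can amplify a displacement of size $e^{-D}$ to size one. At that precision an analytic field has about $D^n$ coefficients, each with about $D$ digits. The path therefore contains about $D\cdot D^n\cdot D$ bits. The lemma says that, up to logarithms, all of them can be made visible in the image.

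## 4. The minimal energy

### 4.1. Reaching an arbitrary target

**Theorem 1.** *Let $I_0,I_1\in\operatorname{Im}(M)$. There is a constant $C$ such that, for $D\ge3$,*
$$q\le\mathcal R(D)\le q+CD^{-\frac{n+2}{n-1}}(\log D)^C.$$
*If $I_0$ is not piecewise constant, this holds, with $q=0$, for every bounded $I_1\in BV(M)$.*

*Proof.* It suffices to obtain a squared residual at most $q+CN^{-1/(n-1)}$ at cost $CN^{1/(n+2)}(\log N)^C$, for all large $N$. We first approximate $I_1$ by a step function $\tilde I=\sum a_Q\mathbf 1_Q$, with $|a_Q|\le\|I_1\|_\infty$, such that

$$\|\tilde I-I_1\|_{L^2}^2\le CN^{-1/(n-1)}. \tag{4}$$

Suppose $I_1\in\operatorname{Im}(M)$. Subdivide a cube if its side exceeds $N^{-1/n}$, or if it meets $\Sigma_{I_1}$ and its side exceeds $N^{-1/(n-1)}$. This produces $O(N)$ cubes. Those meeting $\Sigma_{I_1}$ have total measure $O(N^{-1/(n-1)})$. On each other cube in $M$ we can arrange

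$$|a_Q-I_1|\le\varepsilon:=CN^{-1/n}. \tag{5}$$

Since $2/n\ge1/(n-1)$, we obtain (4).

For a bounded $BV$ function $f=I_1$, extended by zero, we use an adaptive subdivision as in [3]. Subdivide an open cube $Q$ if $|Df|(Q)>1/N$ and its side exceeds $1/N$. This produces $O(N\log N)$ cubes. Let $a_Q$ be the mean of $f$ on $Q$. The final cubes with $|Df|(Q)>1/N$ have total measure $O(N^{1-n})$. On the others, boundedness and the Poincaré–Sobolev inequality give
$$\int_Q|f-a_Q|^2\le C\int_Q|f-a_Q|^{\frac n{n-1}}\le CN^{-\frac1{n-1}}|Df|(Q).$$
Summing gives (4) again.

*The case $k=\infty$.* Choose a closed ball $Z$ inside a piece of $I_0$, such that $I_0$ is not constant on $Z$. Fix $\eta$ such that $\eta(I_0(Z))$ contains $[-\|I_1\|_\infty,\|I_1\|_\infty]$. Choose $z_Q\in Z$ with $\eta(I_0(z_Q))=a_Q$ and apply Lemma 1. The function $\eta\circ I_0$ is bounded, and Lipschitz near $Z$. Hence $\|\eta\circ I_0\circ\psi-\tilde I\|^2_{L^2}\le C/N$, and (4) concludes.

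*The case $k<\infty$.* Take an optimal $c_1<\dots<c_k$ in (2), adding unused values if necessary. Fix $\eta$ sending the levels of $I_0$ to these values, and fix a point $z_j$ near which $\eta\circ I_0=c_j$. Let $c_{j(Q)}$ be a value nearest to $a_Q$, and apply Lemma 1 with $z_Q=z_{j(Q)}$.

Outside a set of measure $O(N^{-1/(n-1)})$, we have both (5) and $\eta\circ I_0\circ\psi=c_{j(Q)}$ on $Q$. There the excess
$$|I_1-c_{j(Q)}|^2-\min_j|I_1-c_j|^2$$
is $O(\varepsilon)$. It vanishes unless $I_1$ is within $\varepsilon$ of a midpoint $(c_j+c_{j+1})/2$. By Lemma 8 in the appendix, this happens on a set of measure $O(\varepsilon)$. The total excess is thus $O(\varepsilon^2+N^{-1/(n-1)})$. $\square$

### 4.2. Optimality of the exponent

**Proposition 1.** *Fix $I_0\in\operatorname{Im}(M)$. For large $D$ there is a family $\mathcal F_D$ of at most $\exp(CD^{n+2})$ sets with the following property. For every measurable $W\subset M$ and all $\eta,\psi$ of cost at most $D$, some $E\in\mathcal F_D$ satisfies*
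$$\mu(E\triangle W)\le16\|\eta\circ I_0\circ\psi-\mathbf 1_W\|^2_{L^2}+Ce^{-D}.$$

*Proof.* By (A1), the flows of length at most a small constant extend to uniformly bounded holomorphic maps on $\{\operatorname{dist}(z,M)<2r_0\}$. Cover $\overline M$ by finitely many polydiscs whose doubles lie in this set. On each one, truncate the Taylor series at degree $O(t)$ and round the coefficients to $O(t)$ digits. This shows that these short flows have a uniform $e^{-t}$-net with $\exp(Ct^{n+1})$ elements, which we may choose among them.

Every $\psi$ of cost at most $D$ is a product of $O(D)$ short flows, and these are uniformly Lipschitz. Take $t$ to be a large multiple of $D$. For any fixed $a$, we obtain a uniform $e^{-aD}$-net of all such $\psi$ with $\exp(C_aD^{n+2})$ elements.

By (3), choose $C_0$ such that $\operatorname{Lip}(\eta)$ and the Jacobian of $\psi^{-1}$ are at most $e^{C_0D}$. Put $a=C_0+1$ and $\theta=\eta^{-1}(1/2)$, so that $|\theta|\le CD$. Let $\mathcal F_D$ consist of the sets $\{I_0\circ\psi'>\theta'\}$, with $\psi'$ in the net and $\theta'\in e^{-aD}\mathbb Z$, $|\theta'|\le CD$. Choose $E$ with $\psi'$ and $\theta'$ within $e^{-aD}$ of $\psi$ and $\theta$.

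Suppose that $|\eta(I_0(\psi x))-\mathbf 1_W(x)|\le1/4$. Then $I_0(\psi x)-\theta$ has modulus at least $e^{-C_0D}/4$, and it is positive exactly when $x\in W$. If also $\operatorname{dist}(\psi x,\Sigma_{I_0})>e^{-aD}$, then $I_0(\psi'x)-\theta'$ differs from it by $O(e^{-aD})$, so $x\notin E\triangle W$. The second condition fails on a set of measure $O(e^{-D})$. Chebyshev's inequality bounds the set where the first fails. $\square$

**Theorem 2.** *Let $I_0\in\operatorname{Im}(M)$ have $k\ge2$. There are $c>0$ and a Lipschitz domain $W\Subset M$ such that the target $I_1=\mathbf 1_W$ has $q=0$ and*
$$\mathcal R(D)\ge cD^{-\frac{n+2}{n-1}}(\log D)^{-2}\qquad(D\ge3).$$

*Proof.* Let $a=1/(2n)$ and $P=(0,a)^{n-1}$. Fix a nonzero Lipschitz function $0\le\chi\le1$ with compact support in $P$. Let $\chi_Q$ be its copy on a dyadic subcube $Q$ of $P$. With independent uniform variables $\xi_Q\in\{0,1\}$, set
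$$g=a+a\sum_{j\ge1}j^{-2}2^{-j}\sum_{Q\text{ of generation }j}\xi_Q\chi_Q,\qquad W=\{(x',x_n):x'\in P,\ 0<x_n<g(x')\}.$$
The function $g$ is Lipschitz, so $W$ is a Lipschitz domain and $\mathbf 1_W\in\operatorname{Im}(M)$. It has two values, so $q=0$.

Fix a set $E$ and a generation $j$, and condition on the other generations. The $N_j=2^{j(n-1)}$ variables $\mu((E\triangle W)\cap(Q\times\mathbb R))$ are then independent. Changing $\xi_Q$ changes $W$ by a volume $c_1j^{-2}2^{-jn}$, so each variable is at least half that volume with probability at least $1/2$. By Hoeffding's inequality,
$$\mathbb P\big(\mu(E\triangle W)<\tfrac18c_1j^{-2}2^{-j}\big)\le e^{-N_j/8}.$$

For an integer $D$, take the least $j$ with $N_j\ge16CD^{n+2}$, where $C$ is the constant of Proposition 1. Sum over $E\in\mathcal F_D$ and apply the Borel–Cantelli lemma. Almost surely, for all large integers $D$ and all $E\in\mathcal F_D$,
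$$\mu(E\triangle W)\ge cD^{-\frac{n+2}{n-1}}(\log D)^{-2}.$$
Proposition 1 and the monotonicity of $\mathcal R$ finish the proof. $\square$

**Corollary.** *For $I_0,I_1\in\operatorname{Im}(M)$, as $\sigma\to0$,*
$$0\le\min E_\sigma-\frac q{\sigma^2}\le\sigma^{-\frac{4(n-1)}{3n}+o(1)}.$$
*For the targets of Theorem 2, $\min E_\sigma=\sigma^{-\frac{4(n-1)}{3n}+o(1)}$.*

*Proof.* We have $\min E_\sigma=\inf_D\big(D^2+\sigma^{-2}\mathcal R(D)\big)$. The terms $D^2$ and $\sigma^{-2}D^{-(n+2)/(n-1)}$ balance at $D=\sigma^{-2(n-1)/(3n)}$. $\square$

## 5. Conclusion

As $\sigma\to0$, the limiting residual of (1) retains nothing of the geometry or topology of the template. For a piecewise constant template, $\sigma^2\min E_\sigma\to q$, so the optimal contrast asymptotically solves the quantization problem for the histogram of the target. Every other template reproduces the target in the limit. The optimal exponent depends only on the dimension.

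We have not determined the power of the logarithm. The upper bound holds a fortiori for the Gaussian kernel on $\mathbb R^n$ without a boundary condition, but our lower bound uses the confinement of the flow to $M$. The results concern global minima, and we make no claim about the local minima found by descent methods.

## 6. Proof of the lemma

We encode the position of a point as a binary word on one axis. We then compute the word of its destination, and move the point there. All vector fields used have the form $\rho p$.

### 6.1. A chart and some elementary maps

Put
$$H(s)=\exp\int_0^s\frac{1-\varrho(u)}{2u\varrho(u)}\,du,\qquad h(x)=H(|x|^2)\,x.$$
Then $H+2sH'=H/\varrho$. Moreover $H(s)=(1-s)^{-\alpha}\tilde H(s)$, where $\alpha>0$ and $\tilde H$ is analytic and positive near $[0,1]$. Thus $h:M\to\mathbb R^n$ is an analytic diffeomorphism with Lipschitz inverse, and $h(x)=x+O(|x|^3)$.

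Unless $x$ is mentioned, we work in the coordinate $y=h(x)$. In it the field $\rho(x)x$ becomes the field $y$. Hence *the dilation $y\mapsto\delta y$ belongs to $G_V$ and costs $O(|\log\delta|)$*.

**Definition.** A map $G:X\to\mathbb R^n$ is a *gate of size* $R\ge1$ if, for every $t\ge R$, there is $\psi\in G_V$ of cost $O(t)$ such that
$$|\psi(y')-G(y)|\le e^{-t}+e^R|y'-y|\qquad(y\in X,\ |y'-y|\le e^{-R}).$$

A gate need not be injective. All our sets $X$ lie in one fixed ball, and implied constants never depend on $R$, $t$ or $N$. In a product of gates, each factor must map its domain into the domain of the next.

**Lemma 2.** *A product of $L$ gates of size $R$ can be approximated within $e^{-t}$, $t\ge1$, on its domain at cost $O(L(t+LR))$.*

*Proof.* Approximate each factor with the parameter $t'=t+2LR$. By induction, the error after $j\le L$ factors is at most $je^{(j-1)R-t'}\le e^{-t-R}$. $\square$

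We write $\Psi^*v=(d\Psi)^{-1}(v\circ\Psi)$ for the pull-back of a vector field.

**Lemma 3.** *The following maps are gates of size $O(R)$.*

*(a) The affine maps $y\mapsto Ay+b$ with $\det A\ge0$ and $|A|,|b|\le e^R$.*

*(b) The shears $y\mapsto y+u_l(y-y_le_l)\,e_l$, where $u_l$ is the $l$-th component of*
$$u=\sum_j\Psi_j^*v_j,\qquad \sum_j(1+\operatorname{cost}\Psi_j)\le R,\qquad\|v_j\|_V\le e^R.$$

*(c) The step shears $y\mapsto y+c\operatorname{sgn}(y_i-\theta)\,e_l$ on $\{|y_i-\theta|\ge e^{-R}\}$, where $i\ne l$ and $|c|,|\theta|\le1$.*

*In addition:*

*(d) Fix a real entire function $g$ and a bounded interval. For $R\ge2$ there is $\tilde g$, within $e^{-R}$ of $g$ on that interval, such that $se_1\mapsto\tilde g(s)e_1$ is a product of two gates of size $O(R\log R)$.*

*Proof.* (a) Suppose $|A|,|b|\le e^t$, with $t$ large. We approximate the map within $e^{-t}$ on $\{|y|\le e^t\}$ at cost $O(t)$. Write $A=O_1\Delta O_2$, with $O_i\in SO(n)$ and $\Delta$ diagonal and nonnegative. Raising the diagonal entries to at least $e^{-3t}$ changes the map by at most $e^{-2t}$. It is then a product of four time-one flows of fields $Py+b'$, with $|P|=O(t)$ and $|b'|\le e^t$.

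For $\delta\le e^{-t}$, the field $\rho(x)(Px+\delta b')$ has norm $O(t)$. On $\{|y|\le1/\delta\}$, its pull-back by the dilation $y\mapsto\delta y$ is
$$Py+b'+O\big(\delta^2|y|^2(|P||y|+|b'|)\big).$$
Take $\delta=e^{-Ct}$ with $C$ large and apply Gronwall's inequality.

(b) By (3), the fields $\Psi_j^*v_j$ have $C^1$ norm $e^{O(R)}$ on any fixed ball. Let $t\ge CR$, with $C$ large, and put $\delta=e^{-2t}$. The product $\Phi$ of the maps $\Psi_j^{-1}\circ\exp(\delta v_j)\circ\Psi_j$ costs $O(R)$, and
$$\Phi(y)=y+\delta u(y)+O(\delta^2e^{O(R)}).$$
If $A$ multiplies the $l$-th coordinate by $\delta$, then
$$A^{-1}\Phi(Ay)=y+u_l(y-y_le_l)e_l+O(\delta e^{O(R)}).$$
This remains true when $A^{\pm1}$ are replaced by approximations within $\delta^2$, which cost $O(t)$ by (a). Finally, the shear is $e^{O(R)}$-Lipschitz.

(c) After relabelling coordinates and conjugating by a translation, we may assume $i=1$, $l=2$ and $\theta=0$. It suffices to approximate the map within $O(e^{-t})$ on $\{|y_1|\ge e^{-t}\}$, in a fixed ball, at cost $O(t)$.

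Let $\Theta$ be the flow at time $Ct$ of $\rho(x)x_1(1-4x_1^2)e_1$. It changes only $x_1$, repels it from $0$ and attracts it to $\pm1/2$ at exponential rates. Thus, for $C$ large,
$$\Theta(x)=\tfrac12\operatorname{sgn}(x_1)e_1+O(e^{-t})\qquad\text{if }|x|=O(e^{-t}),\ |x_1|\ge e^{-3t}.$$
Let $v=2c\,\rho(x)x_1e_2/\varrho(1/4)$. In the coordinate $x$, the second component of $\Theta^*v$ is $v_2\circ\Theta$. On $\{x_2=0\}$ we have $dy_2=H(|x|^2)\,dx_2$. At the points above with $x_2=0$, the second component in the coordinate $y$ is therefore $c\operatorname{sgn}(y_1)+O(e^{-t})$.

Now put $\Psi(y)=\Theta(e^{-t}y)$, so that $\Psi^*(e^{-t}v)(y)=(\Theta^*v)(e^{-t}y)$. Apply (b) to this field, with $O(t)$ in place of $R$.

(d) On the first axis, the field $\rho(x)p(x_1)e_2$ has second $y$-component $(H\varrho)(x_1^2)\,p(x_1)$. The function $g(x_1H(x_1^2))/(H\varrho)(x_1^2)$ is analytic on $(-1,1)$. By Bernstein's theorem, a polynomial $p$ of degree $O(R)$ approximates it within a small multiple of $e^{-R}$ on the relevant compact interval. Being bounded there, $p$ is at most $e^{O(R)}$ on $[-1,1]$. By (A2), the field has norm $e^{O(R\log R)}$. Apply (b), followed by $y\mapsto y_2e_1$. $\square$

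### 6.2. Digits

Write $a\in(-1,1)$ as $\sum_j2^{-j}\epsilon_j(a)$ with digits $\epsilon_j=\pm1$. Thus $\epsilon_1(a)=\operatorname{sgn}a$, and $a\mapsto2a-\operatorname{sgn}a$ shifts the digits. The first $m$ digits are well defined when $a\notin2^{1-m}\mathbb Z$.

**Lemma 4.** *Let $i\ne l$ and $\sum|c_j|=O(1)$. On the set where $|y_i|<1$ and $\operatorname{dist}(y_i,2^{1-m}\mathbb Z)\ge e^{-R}$, the digit shear*
$$y\mapsto y+\Big(c_0+\sum_{j=1}^mc_j\epsilon_j(y_i)\Big)e_l$$
*is a product of $O(m^2)$ gates of size $O(R)$.*

*Proof.* Write $(a,b)=(y_i,y_l)$. After rescaling $b$, assume $|b|+\sum|c_j|\le1$. Consider the baker's map
$$B(a,b)=\big(2a-\operatorname{sgn}a,\ \tfrac14b+\tfrac12\operatorname{sgn}a\big).$$
Its second coordinate has the sign of $a$ and modulus in $[1/4,3/4]$. So $B$ is a diagonal map followed by two step shears, and their inverses give $B^{-1}$.

For $j\le m$, the first coordinate of $B^{j-1}(a,b)$ has sign $\epsilon_j(a)$ and modulus at least $e^{-R}$. Also $B^{j-1}(a,b+b')=B^{j-1}(a,b)+(0,4^{1-j}b')$. Conjugating the step shear of amplitude $4^{1-j}c_j$ by $B^{j-1}$ therefore adds $c_j\epsilon_j(a)$ to $b$. Do this for each $j$, and translate by $c_0$. $\square$

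For a word $w\in\{\pm1\}^m$, put
$$\langle w\rangle=\sum_{j=1}^m2^{-j}w_j,\qquad[w]=\langle w\rangle e_1.$$
The first $m$ digits of $\langle w\rangle$ are the letters of $w$, and its distance to $2^{1-m}\mathbb Z$ is $2^{-m}$. If $w'$ is a fixed selection of the letters of $w$, in any order, then $[w]\mapsto[w']$ is a digit shear followed by $y\mapsto y_2e_1$.

From now on $K=2^\kappa$ is large, and $\tilde O(X)$ means at most $X\kappa^{O(1)}$. We call a map *cheap* if it is a product of $\tilde O(1)$ gates of size $\tilde O(K)$. A product of $\tilde O(1)$ cheap maps is cheap. By Lemma 2, a cheap map is approximated within $e^{-7K}$ at cost $\tilde O(K)$.

### 6.3. Storing $K^{n+1}$ real numbers

**Lemma 5.** *Given any numbers $a_w\in[-1,1]$, indexed by $w\in\{\pm1\}^{(n+1)\kappa}$, the map*
$$[w]+be_2\mapsto[w]+(b+a_w)e_2$$
*is a gate of size $\tilde O(K)$.*

*Proof.* Cut $w$ into blocks $w^1,\dots,w^n,w^0$ of length $\kappa$, in this order. For $\omega\in\{\pm1\}^\kappa$, the Hamming distance $d(w^0,\omega)=\frac12\sum_j(1-w^0_j\omega_j)$ is affine in the letters of $w$. By Lemma 4, the map
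$$G_\omega[w]=\Big(\langle w\rangle,\ \frac{\langle w^2\rangle+3d(w^0,\omega)}\kappa,\ \langle w^3\rangle,\dots,\langle w^n\rangle\Big)$$
is a product of $O(\kappa^2)$ gates of size $O(\kappa)$.

If $w^0=\omega$ and $w'\ne w$, then
$$|G_\omega[w]-G_\omega[w']|\ge\frac1{\kappa K}.$$
Indeed, if $w'^0\ne\omega$, the second coordinates differ by at least $1/\kappa$. Otherwise, a difference in a block $l\ge2$ appears in coordinate $l$, and a difference in the first block alone appears in the first coordinate.

By Lemma 2, choose $\Psi_\omega$ of cost $O(\kappa^5)$ within $1/(4\kappa K)$ of $G_\omega$. Let $x_w$ be the point $\Psi_{w^0}[w]$ in the coordinate $x$. It lies in a fixed compact subset of $M$. Its distance to every $\Psi_{w^0}[w']$ with $w'\ne w$ is at least $r=c/(\kappa K)$.

With $T_\nu$ the Chebyshev polynomial of degree $\nu=K\kappa^7$, set
$$p_w(x)=\frac{T_\nu\big(1+\frac12(r^2-|x-x_w|^2)\big)}{T_\nu(1+\frac12r^2)}.$$
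Then $p_w(x_w)=1$ and $|p_w|\le1$ on $M$. At points of $M$ with $|x-x_w|\ge r$, we have $|p_w|\le2(1+r)^{-\nu}\le e^{-c'\kappa^6}$.

Choose the vector $\xi_w$ such that $u^w=\Psi_{w^0}^*(\rho p_w\xi_w)$ equals $e_2$ at $[w]$. By (3), $|\xi_w|\le e^{O(\kappa^5)}$. Hence, for $w'\ne w$,
$$|u^w([w'])|\le e^{O(\kappa^5)-c'\kappa^6}\le\tfrac12K^{-n-1}.$$
The matrix $(u^w_2([w']))$ has order $K^{n+1}$, so it is within $1/2$ of the identity as an operator on $\ell^\infty$. There are therefore $|c_w|\le2$ such that $u=\sum c_wu^w$ satisfies $u_2([w])=a_w$ exactly, for all $w$.

Group the terms as
$$u=\sum_\omega\Psi_\omega^*v_\omega,\qquad v_\omega=\rho\sum_{w^0=\omega}c_wp_w\xi_w.$$
There are $K$ terms, $\sum_\omega\operatorname{cost}\Psi_\omega=\tilde O(K)$, and $\|v_\omega\|_V\le e^{\tilde O(K)}$ by (A2). Lemma 3(b) applies. $\square$

### 6.4. Reading $K^{n+2}$ bits

Each stored number can encode $K$ signs as the itinerary of a horseshoe. We use the map $F$ and the data $y_*,e_*,\Lambda,J$ of Lemma 7 in the appendix.

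**Lemma 6.** *Let $m=\tilde O(1)$, and let $\beta:\{\pm1\}^m\to\{\pm1\}$ be any function depending on at most $(n+2)\kappa$ letters. Then the map $[w]\mapsto[\beta(w)w]$, which prefixes the letter $\beta(w)$, is cheap.*

*Proof.* We first compute $\beta(w)$ without keeping $w$. Arrange the relevant letters, with repetitions if necessary, into words $\omega$ and $\omega'$ of lengths $(n+1)\kappa$ and $\kappa$. Identify $\omega'$ with the integer
$$j=\tfrac12(K\langle\omega'\rangle+K-1)\in\{0,\dots,K-1\},$$
and regard $\beta$ as a function of $(\omega,j)$. For each $\omega$, Lemma 7 provides $s_\omega\in J$ for the sequence $j\mapsto\beta(\omega,j)$. Put
$$z=\frac1K\log(\Lambda^{j-3K}s_\omega)\in[-7,-1].$$
The chain
$$[w]\mapsto[\omega\omega']\mapsto[\omega\omega']+\langle\omega'\rangle e_2\mapsto[\omega]+\frac{(j-3K)\log\Lambda}K\,e_2\mapsto[\omega]+ze_2\mapsto ze_1$$
is cheap. Its third arrow is affine with positive determinant, and its fourth is Lemma 5 with $a_\omega=K^{-1}\log s_\omega$.

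Now take the exponential and square $\kappa$ times, using Lemma 3(d) with $R=7K$. Then apply $se_1\mapsto y_*+se_*$. Squaring is $1$-Lipschitz on $[-1/2,1/2]$, so the result is within $(\kappa+1)e^{-7K}$ of $y_*+\Lambda^{j-3K}s_\omega e_*$.

Approximate this cheap map within $e^{-7K}$ and compose with $F^{3K}$. The latter costs $O(K)$ and multiplies errors by at most $7^{3K}\le e^{6K}$. We obtain $\Psi\in G_V$ of cost at most $R$, where $K\le R=\tilde O(K)$, such that
$$|\Psi[w]|\le2,\qquad\beta(w)\,(\Psi[w])_1\ge1/6.$$

To keep $w$, we use $\Psi$ only to pull back a vector field. In the coordinate $x$, the points $x_w=h^{-1}(\Psi[w])$ lie in a fixed compact set and satisfy $\beta(w)(x_w)_1\ge c>0$. For $\xi\in\mathbb R^n$, let $\lambda_w(\xi)$ be the second component of $\Psi^*(\rho\xi)$ at $[w]$. By (3), this linear form has norm between $e^{-O(R)}$ and $e^{O(R)}$.

The unit vectors with $|\lambda_w(\xi)|\le\varepsilon|\lambda_w|$ have spherical measure $O(\varepsilon)$, and there are only $2^m\le e^R$ words. Hence there are a constant $C_1$ and a unit vector $\xi$ with
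$$e^{-C_1R}\le|\lambda_w(\xi)|\le e^{C_1R}\qquad\text{for all }w.$$
Take $\nu=\lceil C_2R\rceil$ with $C_2$ large, and set
$$\theta=2^{-\nu}e^{-C_1R},\qquad v=\theta\rho(x)(1+x_1)^\nu\xi.$$
The second component of $\Psi^*v$ at $[w]$ is $b_w=\theta(1+(x_w)_1)^\nu\lambda_w(\xi)$. Thus $2\theta\le|b_w|\le1$ when $\beta(w)=1$, and $|b_w|\le\theta/2$ when $\beta(w)=-1$. In both cases
$$\beta(w)=1+\operatorname{sgn}(b_w-\theta)-\operatorname{sgn}(b_w+\theta).$$

By (A2) and Lemma 3(b), the map $[w]\mapsto[w]+b_we_2$ is a gate of size $O(R\log R)$. Two step shears of size $O(R)$ and a translation then add $\beta(w)$ to the first coordinate. Finally, $y\mapsto\frac12y_1e_1$ gives $[\beta(w)w]$. $\square$

### 6.5. Proof of Lemma 1

We may assume $N$ large. Let $K=2^\kappa$ be the least power of two with $K^{n+2}\ge2^{n+2}N$.

*Encoding the point.* Discard the points with $|x|>1-1/N$ and those within $N^{-2}$ of the boundary of a cube of $\mathcal P$. They have measure $O(1/N)$. Choose a power of two $\delta\le1$, with $\delta^{-1}=N^{O(1)}$, such that $|\delta h(x)|<1$ at all remaining points. Choose $m=O(\kappa)$ with $2^{-m}\le\delta N^{-3}$.

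Discard also the points for which a coordinate of $\delta h(x)$ is within $N^{-a}$ of $2^{1-m}\mathbb Z$. Since $h^{-1}$ is Lipschitz, they have measure $O(\delta^{-n}2^mN^{-a})$. This is $O(1/N)$ for a large constant $a$.

Apply the dilation by $\delta$, at cost $O(\kappa)$. For $l=2,\dots,n$, replace $y_1$ by
$$2^{-m}y_1+\sum_{j\le m}2^{-j}\epsilon_j(y_l),$$
and then project onto the first axis. The first $nm$ digits of the result form a word $w(x)$ listing the first $m$ digits of every coordinate of $\delta h(x)$. The result is at distance at least $2^{-nm}N^{-a}$ from $2^{1-nm}\mathbb Z$. One more digit shear, followed by $y\mapsto y_2e_1$, gives $[w(x)]$. By Lemma 4, the map $\delta h(x)\mapsto[w(x)]$ is cheap.

*Computing the destination.* Fix $C_Z>\max_Z|h|$. For each $Q$, choose words $\zeta^1,\dots,\zeta^n$ of length $m$ such that $\langle\zeta^l\rangle$ is within $2^{-m}$ of $h(z_Q)_l/C_Z$. We claim that these words can be computed from $w(x)$, for retained $x\in Q$, by a Boolean circuit with $\tilde O(1)$ nodes, each an arbitrary function of at most $(n+2)\kappa$ earlier bits.

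The word $w(x)$ gives a point $\tilde y$ within $O(N^{-3})$ of $h(x)$. We have $h^{-1}(\tilde y)=\tilde y/H(s)$, where $sH(s)^2=|\tilde y|^2$ and $1-s\ge N^{-O(1)}$. On this range, $H$ is evaluated to any fixed polynomial precision by $O(\kappa)$ Taylor polynomials of degree $O(\kappa)$, on intervals of length proportional to their distance to $1$. Since $(sH^2)'=H^2/\varrho$ is bounded below, bisection finds $s$ to any such precision.

This takes $\tilde O(1)$ arithmetic operations on numbers of $\tilde O(1)$ bits, hence $\tilde O(1)$ binary nodes. It gives a point $\tilde x$ within $O(N^{-3})$ of $x$, and so in the interior of the same cube $Q$.

The subdivision tree of $\mathcal P$ has at most $2N$ vertices and depth $O(\kappa)$. Label its vertices with $\lceil\log_2(2N)\rceil$ bits and descend from the root, treating a leaf as its own successor. Each bit of the next label depends on the current label and on $n$ digits of $\tilde x$, hence on at most $(n+2)\kappa$ bits. Each letter of each $\zeta^l$ is a function of the final label. This proves the claim.

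Apply Lemma 6 once for each node, and then select the output letters. This shows that $[w(x)]\mapsto[\zeta^1\cdots\zeta^n]$ is cheap.

*Moving to the destination.* Digit shears place $\langle\zeta^l\rangle$ in coordinate $l$ for $l\ge2$. The first coordinate is already within $2^{-m}$ of $\langle\zeta^1\rangle$. Multiplication by $C_Z$ gives a point within $O(N^{-3})$ of $h(z_Q)$.

Everything after the initial dilation is cheap, so it is approximated within $e^{-7K}$ at cost $\tilde O(K)$. Since $K=O(N^{1/(n+2)})$ and $h^{-1}$ is Lipschitz, Lemma 1 follows. $\square$

## 7. Appendix

### 7.1. A horseshoe

We work in the coordinate $y$, and $\mathbb B$ denotes the closed ball of radius $2$.

**Lemma 7.** *There are $F\in G_V$, a point $|y_*|<1$, a unit vector $e_*$, a number $\Lambda\in[6,7]$ and a compact interval $J\subset(0,\infty)$ with the following properties. The map $F$ sends $\mathbb B$ into itself and is $7$-Lipschitz there. For all large $K$ and all signs $\beta_0,\dots,\beta_{K-1}$, some $s\in J$ satisfies*
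$$\beta_j\,\big(F^{3K}(y_*+\Lambda^{j-3K}se_*)\big)_1\ge1/5\qquad(0\le j<K).$$

*Proof.* The map $F_0(y)=\sin(2\pi y_1)e_1$ is a product of a smooth shear and two singular linear maps. It is therefore a $C^2$ limit on $\mathbb B$ of products of flows of smooth fields. The fields $\rho p$ are $C^3$-dense on compact subsets of $M$, so $F_0$ is a $C^2$ limit on $\mathbb B$ of elements $F\in G_V$.

The differential $dF_0(0)$ has the simple eigenvalue $2\pi$, and its other eigenvalues vanish. If $F$ is close to $F_0$, it has a fixed point $y_*$ near $0$, with an eigenvalue $\Lambda$ near $2\pi$ and a unit eigenvector $e_*$ near $e_1$. We may also assume that $F$ is $7$-Lipschitz and $|F-F_0|\le1/4$ on $\mathbb B$.

Following Poincaré, put $\gamma^m(s)=F^m(y_*+\Lambda^{-m}se_*)$ for $|s|\le\Lambda^m$. Taylor's formula gives
$$F(y_*+\Lambda^{-m-1}se_*)=y_*+\Lambda^{-m}se_*+O(\Lambda^{-2m}s^2).$$
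Hence $\gamma^m$ converges to a continuous curve $\gamma:\mathbb R\to\mathbb B$, with

$$|\gamma(s)-\gamma^m(s)|\le Cs^2(7/36)^m,\qquad\gamma(\Lambda s)=F(\gamma(s)). \tag{6}$$

The constant is uniform for $F$ near $F_0$. Thus $\gamma$ depends continuously on $F$, locally uniformly in $s$.

For $F_0$ itself, $\gamma_1(s)=s+O(s^2)$. The interval $\gamma_1((0,\infty))$ then contains some $(0,\varepsilon)$ and is invariant under $a\mapsto\sin2\pi a$, so it equals $[-1,1]$. We can therefore fix $J$, and then $F$, such that $\gamma_1(J)\supset[-3/4,3/4]$.

Put $J_0=J$. If $\gamma_1(\Lambda^jJ_j)\supset[-3/4,3/4]$, choose a compact subinterval $J_{j+1}\subset J_j$ with
$$\gamma_1(\Lambda^jJ_{j+1})=\beta_j\,[1/4,3/4].$$
At the ends of the latter interval, $\sin2\pi a$ takes the values $1$ and $-1$. By (6) and $|F-F_0|\le1/4$, we get $\gamma_1(\Lambda^{j+1}J_{j+1})\supset[-3/4,3/4]$, and the induction continues.

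Any $s\in J_K$ satisfies $\beta_j\gamma_1(\Lambda^js)\ge1/4$ for all $j<K$. Replacing $\gamma$ by $\gamma^{3K}$ makes an error $O(49^K(7/36)^{3K})$, which tends to zero. $\square$

### 7.2. Optimal quantizers

**Lemma 8.** *Let $c_1<\dots<c_k$ be optimal in (2), and let $\theta=(c_j+c_{j+1})/2$. Then $\mu\{|I_1-\theta|\le\varepsilon\}=O(\varepsilon)$.*

*Proof.* Let $\Delta=c_{j+1}-c_j$ and $\varepsilon<\Delta/2$. Let $X=\{\theta\le I_1\le\theta+\varepsilon\}$ and $m=\mu(X)$. Assign each point to a nearest value, with ties at $\theta$ going to $c_{j+1}$. By optimality, $I_1-c_j$ has zero integral on the set assigned to $c_j$.

Now reassign $X$ to $c_j$ and move $c_j$ to $c_j+t$, with $t\ge0$. The error cannot decrease, so
$$0\le2\Delta\varepsilon m-t\Delta m+t^2\mu(M).$$
Taking $t=\Delta m/(2\mu(M))$ gives $m\le8\mu(M)\varepsilon/\Delta$. The other side of $\theta$ is symmetric. $\square$

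## References

1. P. Bartlett, V. Maiorov, R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. 10 (1998).
2. M. F. Beg, M. I. Miller, A. Trouvé, L. Younes, *Computing large deformation metric mappings via geodesic flows of diffeomorphisms*, Int. J. Comput. Vis. 61 (2005).
3. M. Sh. Birman, M. Z. Solomyak, *Piecewise polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967).
4. Y. Brenier, W. Gangbo, *$L^p$ approximation of maps by diffeomorphisms*, Calc. Var. Partial Differential Equations 16 (2003).
5. D. Calegari, M. Freedman, *Distortion in transformation groups*, Geom. Topol. 10 (2006).
6. J. Cheng, Q. Li, T. Lin, Z. Shen, *Deep learning and the rate of approximation by flows*, arXiv:2603.15363.
7. A. N. Kolmogorov, V. M. Tikhomirov, *$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959).
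8. Q. Li, T. Lin, Z. Shen, *Deep learning via dynamical systems: an approximation perspective*, J. Eur. Math. Soc. 25 (2023).
9. S. Lloyd, *Least squares quantization in PCM*, IEEE Trans. Inform. Theory 28 (1982).
10. C. Moore, *Unpredictability and undecidability in dynamical systems*, Phys. Rev. Lett. 64 (1990).
11. D. Ruiz-Balet, E. Zuazua, *Neural ODE control for classification, approximation, and transport*, SIAM Rev. 65 (2023).
12. S. Smale, D.-X. Zhou, *Estimating the approximation error in learning theory*, Anal. Appl. 1 (2003).
13. F.-X. Vialard, *Hamiltonian approach to geodesic image matching*, arXiv:0801.2095.
14. F.-X. Vialard, F. Santambrogio, *Extension to BV functions of the large deformation diffeomorphisms matching approach*, C. R. Math. 347 (2009), 27–32.
15. D. Yarotsky, *Optimal approximation of continuous functions by very deep ReLU networks*, COLT 2018, arXiv:1802.03620.
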